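# Sharp order barriers for hypocoercive finite elements in the optimal control of a kinetic equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how much accuracy a mesh-dependent hypocoercivity matrix can add to the degree $r\ge2$ finite element method used by Pim, Pryer and Trenam for the Kolmogorov equation and its optimal control. Their $H^1$ estimate has order $r-1$, one below best approximation. We keep their fluxes, fix a large penalty constant, and allow any spatially constant matrix that satisfies their hypocoercivity condition. For smooth stationary solutions on quasi-uniform tensor-product meshes, the best order that can be guaranteed is exactly $r-1/3$. Reaching it requires matrix entries of size $h^2$, $h^{4/3}$ and $h^{2/3}$. On uniform triangulations with $r$ even, and on certain meshes of triangles and squares with $r$ odd, we construct smooth solutions for which no matrix improves on the order $r-1$.

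## 1. Introduction

Control problems for particle transport are constrained by equations that diffuse in velocity but not in position. The simplest example is the Kolmogorov operator
$$\mathcal Ku:=vu_x-\epsilon u_{vv}.$$
Hypocoercivity [13] recovers dissipation in $x$ by adding a term $\langle\nabla u,M\nabla\psi\rangle$ to the $L^2$ inner product, for a suitable $2\times2$ matrix $M$.

Porretta and Zuazua [12] brought this idea to finite differences and Georgoulis [8] to finite elements. Dong, Georgoulis and Herbert [5, 6] use mesh-dependent matrices for streamline-upwinded and discontinuous Galerkin schemes, and Dong and Georgoulis [4] treat kinetic Fokker–Planck equations.

Pim, Pryer and Trenam [11] extend the method of [8] to optimal control. For fixed $M$ and elements of degree $r$ they obtain an $H^1$ error of order $h^{r-1}$. They attribute the missing order to the fact that $M$ does not vanish with $h$, suggest taking $M=M(h)$, and ask for regularisations that are asymptotically optimal. The same loss is noted in [8]. We know of no earlier lower bound for the method, and no $H^1$ estimate for it beyond order $r-1$.

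The main contribution of this work is to settle what the choice of $M(h)$ can achieve. On rectangles, the smooth-solution error is governed by
$$\Theta\,h^{r-1},\qquad \Theta:=\frac{h^2+M_{11}}{h^2+M_{11}+M_{12}}.\tag{1.1}$$
We prove that (1.1) is a lower bound for every hypocoercive $M$, on uniform meshes for even $r$ and on meshes of alternating width for odd $r$. Hypocoercivity forces $\Theta\gtrsim h^{2/3}$. Conversely, the matrix family of [11] with parameter $m=h^{2/3}$ attains order $r-1/3$ on every quasi-uniform tensor-product mesh having $v=0$ as a grid line. Exactly two thirds of the missing order can therefore be recovered.

On uniform triangulations, the meshes used in the experiments of [11], none of it can be recovered when $r$ is even. The same holds for odd $r$ if every second column of squares is left uncut. These results hold for both the state equation and the optimality system. We also deduce $L^2$ barriers that are independent of the cost functional and extend to the time-dependent problem.

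Two classical phenomena lie behind the proofs. Non-dissipative discretisations of transport can lose an order, as Dupont [7] showed; Liu, Shu and Zhang [10] exhibit this on alternating meshes. Anisotropic diffusion can lock on triangles; see Babuška and Suri [2] and Kopteva [9]. The difficulty here is that $M$ itself supplies dissipation in $x$, so the estimates must hold uniformly over all matrices, including singular ones.

The paper is organised as follows. In §2 we fix the notation and the method. In §3 we construct a spurious mode of the discrete transport operator. We treat rectangles in §4, triangles in §5 and optimal control in §6.

## 2. Notation and problem setup

Let $\Omega=(-1,1)^2$, $\epsilon>0$ and $r\ge2$. The boundary consists of $\Gamma_0=\{|v|=1\}$ and of the inflow and outflow parts $\Gamma^-$, $\Gamma^+$ of $\{|x|=1\}$. We set $\Gamma_0^\pm=\Gamma_0\cup\Gamma^\pm$. The $L^2$ and $H^1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$.

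Throughout, $M$ is symmetric and non-negative definite, with non-negative entries and largest eigenvalue $|M|$. It is constant in space but may depend arbitrarily on $h$. We call $M$ *admissible* if
$$M_{22}^2\le4\epsilon M_{12},$$
which is the non-strict form of the hypocoercivity condition in [11]. The family used there,
$$M_m:=\epsilon\begin{bmatrix}m^3&m^2\\ m^2&m\end{bmatrix},$$
is admissible. We write
$$\mathcal Hw:=(w,\sqrt M\nabla w),\qquad \langle w,\psi\rangle_{\mathcal H}:=\langle\mathcal Hw,\mathcal H\psi\rangle,\qquad\Lambda:=1+|M|/h^2 .$$

All meshes come from a tensor-product grid with spacings comparable to $h$ and a grid line at $v=0$. The lower bounds use two families, both with $h=1/(2n)$ and spacing $h$ in $v$.

- The mesh $\mathcal Q_h$ consists of rectangles. Their widths are $h$ if $r$ is even, and alternately $4h/3$ and $2h/3$ if $r$ is odd.
- The mesh $\mathcal T_h$ starts from squares of side $h$. If $r$ is even, every square is cut along a diagonal. If $r$ is odd, the squares of every second column are cut.

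The space $\mathbb V$ consists of continuous functions that are $Q_r$ on rectangles and $P_r$ on triangles, and $\mathbb V_0^\pm$ is the subspace vanishing on $\Gamma_0^\pm$. We denote Lagrange interpolation by $I_h$, and its one-dimensional versions by $I^x$ and $I^v$. Derivatives are taken elementwise. On the skeleton $\mathcal E$, with interior part $\mathcal E_{int}$, we use averages $\{w\}$ and jumps $[w]_x=w^+n_x^++w^-n_x^-$, and likewise $[w]_v$. These are one-sided on $\partial\Omega$.

The discrete form is $A_h:=t_h+c_h+\epsilon d_h$, where
$$
\begin{aligned}
t_h(w,\psi)&:=\langle v\mathcal Hw_x,\mathcal H\psi\rangle-\int_{\mathcal E_{int}\cup\Gamma^-}v[\mathcal Hw]_x\cdot\{\mathcal H\psi\},\\
c_h(w,\psi)&:=\langle w_x,M_{12}\psi_x+M_{22}\psi_v\rangle,\\
d_h(w,\psi)&:=\langle w_v,\psi_v\rangle_{\mathcal H}-\int_{\mathcal E_{int}\cup\Gamma_0}\Big(\{M\nabla w_v\}\cdot[\nabla\psi]_v+\{M\nabla\psi_v\}\cdot[\nabla w]_v-\sigma[\nabla w]_v\cdot M[\nabla\psi]_v\Big).
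\end{aligned}
$$
Here $\sigma=C_\sigma r^2/h$, and $C_\sigma\ge1$ is fixed and large enough in terms of $r$ and the element shapes. Integration by parts gives
$$t_h(w,\psi)+t_h(\psi,w)=\int_{\Gamma^+\cup\Gamma^-}|v|\,\mathcal Hw\cdot\mathcal H\psi.\tag{2.1}$$
We set
$$|w|_d^2:=\|w_v\|_{\mathcal H}^2+\sigma\|\sqrt M[\nabla w]_v\|^2_{\mathcal E_{int}\cup\Gamma_0}.$$

A pair $(U,F)\in\mathbb V_0^-\times H^1(\Omega)$ is *feasible* if
$$A_h(U,\Phi)=\langle F,\Phi\rangle_{\mathcal H}\qquad\forall\,\Phi\in\mathbb V_0^-.$$
A *smooth state* is a function $u\in C^\infty(\overline\Omega)$ satisfying the boundary conditions of [11], namely $u=0$ and $\nabla u=0$ on $\Gamma_0^-$. We always write $f=\mathcal Ku$. The finite element solution is the $U$ for which $(U,f)$ is feasible. By consistency, every feasible pair satisfies
$$A_h(u-U,\Phi)=\langle f-F,\Phi\rangle_{\mathcal H}\qquad\forall\,\Phi\in\mathbb V_0^-.\tag{2.2}$$

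**Remark 2.1 (The scheme).** On $\mathbb V_0^-$, the form $A_h$ is the form $a_h+s_h$ of [11], with the stabilisation used in its experiments. We have included the factor $\epsilon$ in the interior penalty terms, as consistency requires, and use the global mesh size in $\sigma$. For $\epsilon=1$ this is the method of [8] without its optional upwind terms.

We write $a\lesssim b$ or $a=O(b)$ when the implied constant is independent of $h$, $M$ and all discrete functions. It may depend on the fixed parameters and smooth functions involved.

**Lemma 2.2 (Inverse estimates for the error).** *Let $w\in C^\infty(\overline\Omega)$, $U\in\mathbb V$, $e=w-U$, and let $E\ge\|e\|_1+h^r$. Then*
$$h^{1/2}\|\nabla e\|_{\mathcal E}+h\|D^2e\|+h^{3/2}\|D^2e\|_{\mathcal E}\lesssim E,\qquad\|e\|_1\lesssim h^{-1}\|e\|+h^r,\tag{2.3}$$
$$d_h(e,e)\ge\tfrac12|e|_d^2-O(|M|h^{2r}).\tag{2.4}$$
*The remainder in (2.4) is absent if $w=0$. If $\eta$ is continuous, piecewise smooth and compactly supported, with $|D^k\eta|\le\zeta h^{-k}$ for $k\le2$, then*
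$$|t_h(e,\eta)|+|c_h(e,\eta)|+|c_h(\eta,e)|+h|d_h(e,\eta)|\lesssim\Lambda\zeta E.\tag{2.5}$$

*Proof.* On each element, $e$ is a polynomial in $Q_{r+1}$ plus a Taylor remainder whose $k$th derivatives are $O(h^{r+2-k})$. Polynomial inverse estimates therefore apply to $e$ up to this remainder, a fact we use repeatedly. They give (2.3) and
$$h^{1/2}\|\sqrt M\nabla e_v\|_{\mathcal E}\le C\|\sqrt M\nabla e_v\|+O(|M|^{1/2}h^r),\tag{2.6}$$
where $C$ depends only on $r$ and the element shapes. Young's inequality yields (2.4) for large $C_\sigma$. The Cauchy–Schwarz inequality and (2.3) yield (2.5). ∎

## 3. A spurious mode for the discrete transport operator

### 3.1. The periodic problem

Partition $\mathbb R$ with period $2$ into cells of lengths $2a_1$ and $2a_2$. The partition is *uniform* if $a_1=a_2=\frac12$ and *alternating* if $(a_1,a_2)=(\frac23,\frac13)$. In one dimension, $[\cdot]$ denotes the left limit minus the right limit. Given $\mu\ge0$, a function $\phi$ and a cell $I$, let
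$$b_I(q):=\int_Iq(\phi-\mu\phi'')+\frac\mu2\sum_{x\in\partial I}q(x)[\phi'](x).\tag{3.1}$$

**Lemma 3.1 (Existence of the mode).** *Let the partition be uniform, or alternating with $r$ odd. For each $\mu\ge0$ there is a continuous, $2$-periodic, piecewise $P_r$ function $\phi$, bounded independently of $\mu$ and with mean zero on each cell, such that*
$$b_I(q)=\tau_I\,q^{(r)}/r!\qquad\forall\,q\in P_r,\qquad|\tau_I|\lesssim1+\mu.$$
*Moreover:*

1. *On the uniform partition, $\phi$ has leading coefficients $1$ and $(-1)^r$ on consecutive cells, and $b_I(q)=\int_I(q\phi+\mu q'\phi')$ for $q\in H^1(I)$.*
2. *If $r$ is even or the partition is alternating, the two values of $\tau_I$ satisfy $\tau_1+\tau_2\gtrsim1+\mu$.*

*Proof.* For the uniform partition, let $S\in P_r$ be monic and orthogonal to $P_{r-1}$ with respect to $\int_0^1(pq+\mu p'q')$. This is Althammer's polynomial [1]. It has mean zero and minimises the associated norm among monic polynomials, so $\|S\|^2+\mu\|S'\|^2\asymp1+\mu$. With the Poincaré inequality, this bounds $S$ uniformly. By uniqueness, $S(1-x)=(-1)^rS(x)$.

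Extend $S$ by even reflection to obtain $\phi$. Since $\{\phi'\}=0$ at the nodes, integration by parts gives assertion 1. It also gives $\tau_I=\pm(\|S\|^2+\mu\|S'\|^2)$, with the sign of the leading coefficient.

For the alternating partition, let $y\in[-1,1]$ be the local coordinate on each cell and let $L_n$ be the Legendre polynomials. Consider the periodic piecewise $P_r$ functions that are odd in $y$ on both cells. Let $\mathcal O_c$ consist of the continuous ones, and $\mathcal O_*$ of those whose $r$th $x$-derivative is the same on both cells. Both spaces have dimension $r$.

A function $q\in\mathcal O_*$ has the same jump, say $2J$, at both nodes. Hence $p:=q-JL_r(y)\in\mathcal O_c$. For $\phi\in\mathcal O_c$, integration by parts and $L_r\perp\phi''$ give
$$b(q,\phi):=b_{I_1}(q)+b_{I_2}(q)=\int(q\phi+\mu q'\phi')-\mu\sum[q]\{\phi'\}=\int(q\phi+\mu p'\phi').$$

We claim that $b$ is non-degenerate. Suppose $b(q,\cdot)=0$. Testing with odd bubbles shows that $q-\mu p''$ is a multiple of $L_{r+1}'(y)$ on each cell. Comparing leading coefficients, the multiple on cell $i$ is $\ell a_i^r$ for a single number $\ell$, which we may take non-negative. Solving for $p$ on cell $i$ gives
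$$p=\sum_{k\ge0}(\mu/a_i^2)^k\Big(\ell a_i^rL_{r+1}^{(2k+1)}(y)-JL_r^{(2k)}(y)\Big).$$
Continuity says that the two values of $p$ at $y=1$ sum to zero. Since $L_n^{(k)}(1)>0$ for $k\le n$, it follows that $J$ is a positive multiple of $\ell$.

Now test with $\phi=y$ on the first cell and $\phi=-y$ on the second. This gives $G(a_1)=G(a_2)$, where
$$G(a):=\ell\sum_{2k\le r+1}\mu^ka^{r+1-2k}L_{r+1}^{(2k)}(1)-J\sum_{k\ge0}\mu^{k+1}a^{-2k-1}L_r^{(2k+1)}(1).$$
If $\ell>0$, then $G$ is strictly increasing, a contradiction. So $\ell=J=0$, and hence $p=q=0$.

The limit of $b/(1+\mu)$ as $\mu\to\infty$ is also non-degenerate. Indeed, a null vector has $p=0$ and $q=JL_r(y)$, which lies in $\mathcal O_*$ only if $J=0$.

By compactness of $[0,\infty]$, there is therefore a uniformly bounded $\phi\in\mathcal O_c$ with
$$b(q,\phi)=(1+\mu)\,q^{(r)}/r!\qquad\forall\,q\in\mathcal O_*.$$
This identity shows that each $b_I$ annihilates the odd elements of $P_{r-1}$, and it annihilates the even ones by parity. It also gives $\tau_1+\tau_2=1+\mu$. ∎

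### 3.2. Wave packets

On $\mathcal Q_h$ or $\mathcal T_h$, take $\mu=M_{11}/h^2$ and rescale $\phi$ to a function $\phi_h(x)$ of period $2h$ fitted to the columns. On $\mathcal T_h$, place the cells with leading coefficient $1$ on the cut columns.

From now on, $I$ is the base of a column, $x_I$ is its centre, and $b_I$ is given by (3.1) with $\phi_h$ and $M_{11}$ in place of $\phi$ and $\mu$. By scaling,
$$|b_I(q)|\lesssim(1+\mu)h\sup_I|q|,\qquad b_I(q)=h^{r+1}\tau_I\,q^{(r)}/r!\quad\text{for }q\in P_r.\tag{3.2}$$

A *packet with amplitude* $\omega\in C_c^\infty(\Omega)$ is a continuous function $\Psi$, smooth on each closed column and supported in a fixed compact subset of $\Omega$, such that
$$|\partial_x^i\partial_v^j(\Psi-\omega\phi_h)|\lesssim h^{1-i}\qquad\text{for all }i,j\ge0.$$
We define
$$\mathcal B_I(q):=\int_{-1}^1v\,\omega(x_I,v)\,b_I(q(\cdot,v))\,dv,\qquad\lambda:=h+M_{22}+\frac{M_{11}+M_{12}}h.$$

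**Lemma 3.2 (Testing with a packet).** *Let $\Psi$ be a packet, let $k\in H^1(\Omega)$, and let $e$, $E$ be as in Lemma 2.2. Then*
$$|\langle k,\Psi\rangle_{\mathcal H}|\lesssim\lambda\|k\|_1,\qquad|d_h(e,\Psi)|+|c_h(e,\Psi)|+\Big|t_h(e,\Psi)-\sum_I\mathcal B_I(e_x)\Big|\lesssim\lambda E.$$

*Proof.* On each column, $\Psi=\omega(x_I,v)\phi_h+O(h)$ and $\phi_h$ has mean zero. Hence $|\langle k,\Psi\rangle|\lesssim h\|k\|_1$. Also $|M\nabla\Psi|\lesssim\lambda$. This proves the first estimate and the bound on $c_h$.

Since $[\nabla\Psi]_v=0$, integration by parts gives $d_h(e,\Psi)=-\langle e,\Psi_{vv}\rangle_{\mathcal H}$, and $\Psi_{vv}$ is again a packet.

For the transport term, integration by parts gives
$$t_h(e,\Psi)=\langle ve_x,\Psi\rangle-\langle v\nabla\Psi_x,M\nabla e\rangle+\int v[\Psi_x]_x\{M_{11}e_x+M_{12}e_v\},$$
where the last integral is over vertical edges. As $e$ and $\Psi$ are continuous, integrating by parts in $v$ and then in $x$ yields
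$$-\langle v\Psi_{xx},e_v\rangle+\int v[\Psi_x]_x\,e_v=-\langle(v\Psi)_{xv},e_x\rangle,\qquad\langle v\Psi_{xv},e_v\rangle=\langle(v\Psi_v)_v,e_x\rangle.$$
The terms containing $M_{12}$ or $M_{22}$ are thus $O((M_{12}/h+M_{22})E)$.

In the remaining terms, replace $\Psi$ by $\omega(x_I,v)\phi_h$ in the contribution of $e_x$ on column $I$. This produces $\sum_I\mathcal B_I(e_x)$, with an error $O((h+M_{11}/h)E)$ by (2.3). ∎

## 4. The Kolmogorov equation on rectangles

### 4.1. The barrier

**Theorem 4.1 (Lower bound on rectangles).** *Let $u$ be a smooth state with $\partial_x^{r+1}u\not\equiv0$. There is $h_0>0$ such that, for $h\le h_0$, every admissible $M$ and every feasible pair on $\mathcal Q_h$,*
$$\|u-U\|_1+\|f-F\|_1\gtrsim\Theta h^{r-1}\gtrsim h^{r-1/3}.$$
*If the left-hand side is $O(h^{r-1/3})$ as $h\to0$, then*
$$M_{11}\asymp h^2,\qquad M_{12}\asymp h^{4/3},\qquad M_{22}\asymp h^{2/3}.$$

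*Proof.* Let $e=u-U$ and $E=\|e\|_1+\|f-F\|_1+h^r$. Choose $\omega\in C_c^\infty(\Omega)$ with $\int_\Omega v\omega\,\partial_x^{r+1}u=1$.

Then $\Psi=I^x(\omega\phi_h)$ is a packet and $\Phi=I^v\Psi\in\mathbb V_0^-$. Since $r\ge2$, we have $|D^k(\Phi-\Psi)|\lesssim h^{3-k}$. Note also that $\Lambda h^2\lesssim\lambda$. Hence (2.2), (2.5) and Lemma 3.2 give
$$\Big|\sum_I\mathcal B_I(e_x)\Big|\lesssim\lambda E.$$

On each column $U_x(\cdot,v)\in P_{r-1}$, so $\mathcal B_I(U_x)=0$. By (3.2), Taylor expansion and a Riemann sum,
$$\sum_I\mathcal B_I(u_x)=\frac{\tau_1+\tau_2}{2\,r!}h^r+O\big((1+\mu)h^{r+1}\big)\gtrsim h^{r-2}(h^2+M_{11}).$$
Admissibility gives $hM_{22}\lesssim h^2+M_{12}$, so $h\lambda\lesssim h^2+M_{11}+M_{12}$. Therefore $E\gtrsim\Theta h^{r-1}$.

Next, $M_{12}^2\le M_{11}M_{22}\le2M_{11}\sqrt{\epsilon M_{12}}$, so $M_{12}\le(4\epsilon)^{1/3}M_{11}^{2/3}$. It follows that
$$\Theta^{-1}-1=\frac{M_{12}}{h^2+M_{11}}\le(4\epsilon)^{1/3}h^{-2/3}\frac{\mu^{2/3}}{1+\mu}.$$
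Thus $\Theta\gtrsim h^{2/3}$, and the term $h^r$ in $E$ can be absorbed.

Finally, if $\Theta\lesssim h^{2/3}$, the last display forces $\mu\asymp1$ and $M_{12}\asymp h^{4/3}$. The size of $M_{22}$ then follows from $M_{12}^2/M_{11}\le M_{22}\le2\sqrt{\epsilon M_{12}}$. ∎

### 4.2. Attaining the barrier

At $m=h^{2/3}$, interpolation leaves a residual of size $m^{1/2}h^{r-1}$ in the fourth-order term, which is too large. We remove it with a projection in $v$.

Let $\mathbb Y\subset H_0^1(-1,1)$ be the piecewise $P_r$ space on the grid $(v_j)$. Extend functions by zero when taking jumps at $\pm1$, and set
$$\iota(q,p):=\int q'p'-\sum_j\big(\{q'\}[p]+\{p'\}[q]-\sigma[q][p]\big)(v_j),\qquad\mathsf Dp:=\big(p',\,(h^{-1}[p](v_j))_j\big).$$
In $L^2$ norms of $\mathsf Dp$, the nodal entries carry the weight $h$. For $\nu>0$, define $Rg\in\mathbb Y$ by
$$\langle(g-Rg)',y'\rangle+\nu\,\iota((g-Rg)',y')=0\qquad\forall\,y\in\mathbb Y.$$

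We use the following theorem of Demko, Moss and Smith [3]. If a symmetric matrix has fixed bandwidth and spectrum in a fixed compact subset of $(0,\infty)$, then the entries of its inverse are bounded by $Ce^{-c|i-j|}$, uniformly in its size.

**Lemma 4.2 (The velocity projection).** *There is $C_0\ge1$ such that the following holds for $C_0h^2\le\nu\le\epsilon$. Let $g$ be smooth, with $g=g'=0$ at $\pm1$. Then*
$$\nu^{-1/2}\|g-Rg\|_\infty+\|(g-Rg)'\|_\infty+h\|\mathsf D(g-Rg)'\|_\infty\lesssim h^r\|g^{(r+1)}\|_\infty.\tag{4.1}$$
*If $g$ vanishes on $[0,1]$ or on $[-1,0]$, there is $G\in\mathbb Y$ equal to $Rg$ on that interval with*
$$\nu^{-1/2}\|G'\|_\infty+\|\mathsf DG'\|_\infty\lesssim h^r\|g^{(r+2)}\|_\infty.\tag{4.2}$$

*Proof.* In each estimate, normalise the norm on the right to one. Let $q=(g-Rg)'$. The functions $y'$ are exactly the piecewise $P_{r-1}$ functions of mean zero. So there is a constant $c_*$ such that
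$$\langle q-c_*,p\rangle+\nu\iota(q,p)=0$$
for every piecewise $P_{r-1}$ function $p$. If $\nu\xi''=q-c_*$ and $\xi(-1)=0$, this reads
$$\iota(q,p)=\int\xi'p'-\sum_j\xi'(v_j)[p](v_j).\tag{4.3}$$

Both sides of (4.3) depend only on $\mathsf Dp$. These pairs fill the hyperplane $\int p'=\sum_j[p](v_j)$ in the space $\mathcal X$ of all pairs consisting of a piecewise $P_{r-2}$ function and a nodal vector. We choose the free constant in $\xi'$ so that (4.3) holds on all of $\mathcal X$.

In a local basis of $\mathcal X$, the matrix of $h^{-1}\iota$ is banded and, for large $C_\sigma$, has spectrum in a fixed compact subset of $(0,\infty)$. Comparing $(Rg)'$ with the continuous degree $r-1$ interpolant of $g'$ and applying [3], we obtain
$$\|\mathsf Dq\|_\infty\lesssim h^{r-1}+\|\xi'\|_\infty.$$
Now test (4.3) with the indicator of one cell and the zero nodal vector. This shows that $\xi(v_j)=\{q\}(v_j)$ at interior nodes and that $\xi(1)=0$. Hence
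$$\|q-\xi\|_\infty\lesssim\ell:=h^r+h\|\xi'\|_\infty,\qquad\xi-\nu\xi''=(\xi-q)+c_*,\qquad\xi(\pm1)=0.$$

The Green's function of this boundary value problem satisfies
$$|\mathcal G(v,s)|+\nu^{1/2}|\partial_v\mathcal G(v,s)|\lesssim\nu^{-1/2}e^{-|v-s|/\sqrt\nu},\qquad\iint\mathcal G\gtrsim1.$$
Since $\int q=0$, we have $|\int\xi|\lesssim\ell$, and so $|c_*|\lesssim\ell$. Therefore $\|\xi\|_\infty+\nu^{1/2}\|\xi'\|_\infty\lesssim\ell$. For $C_0$ large this gives $\ell\lesssim h^r$, which bounds the last two terms of (4.1).

For the first term, use
$$(g-Rg)(v)=\nu\big(\xi'(v)-\xi'(-1)\big)+c_*(v+1).$$
Setting $v=1$ gives $|c_*|\lesssim\nu^{1/2}h^r$, and (4.1) follows.

For (4.2), suppose $g=0$ on $[0,1]$. Then $|g^{(r+1)}|\le v_-:=\max(-v,0)$. The weight $\varpi:=\nu^{1/2}+v_-$ satisfies
$$\varpi(s)\le\varpi(v)\big(1+\nu^{-1/2}|s-v|\big).$$
The inverse matrix and $\mathcal G$ decay exponentially on the scales $h\le\nu^{1/2}$ and $\nu^{1/2}$, so both are bounded in the norm $\|\cdot/\varpi\|_\infty$. Since $|c_*|\lesssim h^r\varpi$, the preceding argument in this norm gives
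$$|q|+\nu^{1/2}|\xi'|\lesssim h^r\varpi.$$
The right-hand side of the banded system is then locally $O(h^r(1+v_-/h))$. By exponential decay, $|\mathsf Dq|\lesssim h^r$ on $[0,1]$.

On that interval $q=-(Rg)'$, so $Rg$ satisfies (4.2) there. Extend it to $[-1,0]$ by the interpolant of the cubic that has a double zero at $-1$ and matches the value and slope of $Rg$ at $0+$. ∎

For $M=M_m$ with $0\le m\le1$, set
$$N(\theta)^2:=|\theta|_d^2+m^2\|\theta_x\|^2,\qquad\delta:=h^{r-1}\frac{h^2+m^3}{h+m}.$$
For $\theta\in\mathbb V_0^\pm$, (2.1), (2.4), the Poincaré inequality in $v$ and an inverse estimate give
$$N(\theta)^2\lesssim A_h(\theta,\theta),\qquad\|\theta\|_{\mathcal H}+(h+m)\|\theta\|_1\lesssim N(\theta).\tag{4.4}$$
Elementary inequalities give
$$\frac{h^{r+1}}{h+m}+m^{1/2}h^r+m^2h^{r-1}\lesssim\delta,\qquad h^r\lesssim\frac{\delta}{h+m}\asymp\Theta h^{r-1}.\tag{4.5}$$

**Lemma 4.3 (An approximation with small residual).** *Let the mesh consist of rectangles, let $M=M_m$, and let $w$ be a smooth state with $\|w\|_{C^{r+3}}\le1$. Assume that*
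$$0\le m\le h^{1/2},\qquad\text{or that}\qquad0\le m\le1\ \text{ and }\ w|_{\partial\Omega}=0.\tag{4.6}$$
*Then there is $W\in\mathbb V_0^-$ such that $\eta=w-W$ satisfies*
$$\|\eta\|_1\lesssim h^r,\qquad\|\eta\|_{\mathcal H}\lesssim\delta,\qquad|A_h(\eta,\theta)|\lesssim\delta N(\theta)\quad\forall\,\theta\in\mathbb V_0^-.$$
*The same holds with $\Gamma_0^+$, $\mathbb V_0^+$ and $A_h(\theta,\eta)$ in place of $\Gamma_0^-$, $\mathbb V_0^-$ and $A_h(\eta,\theta)$.*

*Proof.* Let $\nu=\epsilon m$ and $N=N(\theta)$. If $\nu<C_0h^2$, then $|M|\lesssim h^2$ and $\delta\asymp h^r$, and $W=I_hw$ suffices.

Otherwise, let $G_\pm$ be given by (4.2) for $g=w(\pm1,\cdot)$, with $G_\pm=0$ if $g=0$. Define $W$ through $\eta=\eta_1+\eta_2+\eta_3$, where
$$\eta_1=w-I^xw,\qquad\eta_2=(1-R)I^xw,\qquad\eta_3=\tfrac{1-x}2G_-+\tfrac{1+x}2G_+.$$
Then $W\in\mathbb V_0^-$. We have $|\partial_x^i\partial_v^j\eta_1|\lesssim h^{r+1-i}$ for $i,j\le2$, and (4.1) applies to $\partial_x^i\eta_2$ for $i\le2$. In particular,
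$$|\nabla\eta|+|\eta_{xv}|+h|\eta_{xx}|\lesssim h^r,\qquad|\eta|\lesssim h^{r+1}+m^{1/2}h^r.$$
This proves the first two claims. We now bound each term of $A_h(\eta,\theta)$ by quantities in (4.5).

*Transport.* Since $\eta_1$ vanishes on vertical edges,
$$|\langle v\eta_{1,x},\theta\rangle|=|\langle v\eta_1,\theta_x\rangle|\lesssim h^{r+1}N/(h+m).$$
The contributions of $\eta_2$ and $\eta_3$ to $\langle v\eta_x,\theta\rangle$ are $O(m^{1/2}h^rN)$.

On interior vertical edges and on $\Gamma^-$ we have $[\eta_v]_x=0$. Moreover $\|\sqrt M\nabla\theta\|\lesssim m^{1/2}N$. The rest of $t_h$ is therefore $O((m^2h^{r-1}+mh^r)N)$. Also $|c_h(\eta,\theta)|\lesssim mh^rN$.

*Diffusion.* We have
$$d_h(\eta,\theta)=\langle\eta_v,\theta_v\rangle+\nu\int_{-1}^1\iota(m\eta_x+\eta_v,\;m\theta_x+\theta_v)\,dx,$$
and $m^{1/2}\|\mathsf D(m\theta_x+\theta_v)\|\lesssim N$. As $\eta_x$ has no jumps in $v$, the term $m\eta_x$ contributes $O(m^{3/2}h^rN)$. The terms $\eta_{1,v}$ and $\eta_{3,v}$ contribute $O((h^{r+1}+m^{1/2}h^r)N)$.

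By the definition of $R$, all that remains of $\eta_{2,v}$ is
$$\nu m\int\iota(\eta_{2,v},\theta_x)\,dx=-\nu m\int\iota(\eta_{2,xv},\theta)\,dx+\nu m\,\iota(\eta_{2,v},\theta)\Big|_{x=-1}^{x=1}.$$
The integral on the right is $O(m^2h^{r-1}N)$, because $\|\mathsf D\theta\|=\|\theta_v\|$. The boundary term vanishes if $w|_{\partial\Omega}=0$. In general, integration by parts gives
$$\iota(q,\theta)=-\int q\,\theta_{vv}+\sum_{|v_j|<1}\{q\}[\theta_v](v_j).$$
Since $\|\mathsf D\theta_v\|\lesssim m^{-1/2}N+m\|\theta_{xv}\|$, the boundary term is at most a multiple of
$$m^2h^{r-1/2}\|\mathsf D\theta_v\|\lesssim m^2h^{r-1/2}\big(m^{-1/2}+m/h\big)N.$$
For $m\le h^{1/2}$ this is $O((m^{1/2}h^r+m^2h^{r-1})N)$.

*The transposed form.* The form $d_h$ is symmetric. By (2.1), transposing $t_h$ reverses the transport and exchanges $\Gamma^-$ with $\Gamma^+$. The only term needing a new argument is $\epsilon m\langle\theta_x,\eta_v\rangle$, in $c_h(\theta,\eta)$. For $\eta_1$ and $\eta_3$ it is $O((h^{r+1}+m^{1/2}h^r)N)$. For $\eta_2$, integrate by parts in $x$ and use
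$$\|\theta\|_{L^2(|x|=1)}\lesssim\|\theta\|^{1/2}\|\theta\|_1^{1/2}\lesssim m^{-1/2}N$$
to obtain $O(m^{1/2}h^rN)$. ∎

**Theorem 4.4 (Upper bound on rectangles).** *Let the mesh consist of rectangles, let $M=M_m$, and let $u$ be a smooth state satisfying (4.6). Then the finite element solution satisfies*
$$\|u-U\|_1\lesssim\Theta h^{r-1}\|u\|_{C^{r+3}},\qquad\|u-U\|_{\mathcal H}\lesssim\delta\|u\|_{C^{r+3}}.$$
*In particular, $m=h^{2/3}$ gives the orders $r-1/3$ and $r+1/3$ for every smooth state.*

*Proof.* Take $W$ from Lemma 4.3 and set $\theta=W-U$. By (2.2), $A_h(\theta,\theta)=-A_h(\eta,\theta)$. Hence $N(\theta)\lesssim\delta\|u\|_{C^{r+3}}$, and (4.4)–(4.5) conclude the proof. ∎

**Remark 4.5 (Every power law).** Let $0\ne u\in C_c^\infty(\Omega)$ and $m=h^\gamma$. On $\mathcal Q_h$, Theorems 4.1 and 4.4 match and give the exact $H^1$ order.

| | $0\le\gamma\le2/3$ | $2/3\le\gamma\le1$ | $\gamma\ge1$, or $M=0$ |
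|---|---|---|---|
| Order | $r-1+\gamma$ | $r+1-2\gamma$ | $r-1$ |

The scaling $m=h^2$, which gives the scheme the scaling of a second-order operator, gains nothing.

## 5. The Kolmogorov equation on triangles

On a triangle $\partial_x^r\partial_vU=0$, so $\partial_x^rU$ can follow a function of $v$ only by jumping. These jumps cost energy, which the scheme can save by adding the spurious mode.

To make this precise, fix $0\ne\hat w\in C_c^\infty(\Omega)$. For $0<\rho\le1$, set
$$w(x,v):=\hat w(x/\rho^3,v/\rho),\qquad\omega:=\partial_x^rw/r!,\qquad\kappa:=\|\omega_v\|>0,\qquad X:=\Lambda^{1/2}\kappa h^r.$$
In this section $c$ and $C$ are independent of $\rho$, while $C_\rho$, $O$ and $\lesssim$ may depend on it. We always assume $h\le h_0(\rho)$. Scaling gives
$$\|v\omega\|+\sum_{i<r}\|\partial_x^i\partial_v^{r+1-i}w\|\le C\rho^2\kappa.\tag{5.1}$$
The mesh is $\mathcal T_h$, and $M$ need not be admissible. We let $U\in\mathbb V$ be arbitrary, $e=w-U$ and $E\ge\|e\|_1+h^r$.

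**Lemma 5.1 (Accuracy costs energy).** *For $\rho$ small enough,*
$$|e|_d\ge cX-C_\rho\Lambda^{1/2}hE.$$

*Proof.* Let $\Omega'$ be the union of the cut columns. For small $h$, it carries a fixed fraction of $\|\omega_v\|$. On $\Omega'$ we have $\partial_x^re_v=r!\,\omega_v$, so an inverse estimate gives
$$\|e_v\|\ge c\kappa h^r-C_\rho h^{r+1}.$$

Let $\beta$ be a unit eigenvector for the eigenvalue $|M|$, and set
$$\Sigma^2:=\|\partial_\beta e_v\|^2+h^{-1}\|[\partial_\beta e]_v\|^2_{\mathcal E_{int}}.$$
Then $|e|_d\ge|M|^{1/2}\Sigma$, so it remains to prove
$$h\Sigma\ge c\kappa h^r-C_\rho hE.\tag{5.2}$$

If $|\beta_1|\ge\frac12$, we use the identity
$$\partial_x^{r-1}\partial_\beta e_v=\beta_1r!\,\omega_v+\beta_2\partial_x^{r-1}\partial_v^2w\qquad\text{on }\Omega'.$$
An inverse estimate and (5.1) give (5.2).

If $|\beta_1|\le\frac12$, then $\beta$ is uniformly transversal to horizontal and diagonal edges. Let $K^\pm$ be triangles sharing such an edge $\mathsf e$. The difference $P$ of the polynomials $U|_{K^\pm}$ vanishes on $\mathsf e$. If also $\partial_\beta P_v\equiv0$ and $\partial_\beta P|_{\mathsf e}=0$, then $\partial_\beta P\equiv0$ and so $P=0$. Equivalence of norms, compactness in $\beta$ and scaling therefore give
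$$h^r|\partial_x^rP|\le Ch\|\partial_\beta P_v\|_{K^+\cup K^-}+Ch^{1/2}\|\partial_\beta P\|_{\mathsf e}.$$
Subtracting the same Taylor polynomial of $w$ on both triangles shows that
$$\|\partial_\beta P_v\|_{K^+\cup K^-}\le C\|\partial_\beta e_v\|_{K^+\cup K^-}+C_\rho h^{r+1}.$$
Summing over these edges, $J:=(\sum_{\mathsf e}|\partial_x^rP|^2)^{1/2}$ satisfies $h^rJ\le Ch\Sigma+C_\rho h^{r+1}$.

On the other hand, $\partial_x^rU$ is piecewise constant on $\Omega'$. Integration by parts in $v$ gives
$$c\kappa^2\le r!\|\omega_v\|_{\Omega'}^2=-\int_{\Omega'}(\partial_x^rU+\partial_x^re)\,\omega_{vv}\le CJ\kappa+C_\rho h^{1-r}E.$$
Combining the last two bounds proves (5.2). ∎

**Lemma 5.2 (An approximation containing the mode).** *There is a compactly supported $W\in\mathbb V$ such that $Y=w-W$ satisfies*
$$|A_h(e,Y)|+|A_h(Y,e)|\le C\rho^2X(|e|_d+X)+C_\rho\Lambda h^{r+1}E,\tag{5.3}$$
$$|\langle k,Y\rangle_{\mathcal H}|\le C_\rho\Lambda h^{r+1}\|k\|_1\qquad\forall\,k\in H^1(\Omega).\tag{5.4}$$

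*Proof.* All elementwise derivatives of $y:=w-h^r\omega\phi_h$ are $O(1)$, and $\partial_x^r\partial_v^jy=O(h)$ on the cut columns. Let $s$ interpolate $y$ in $x$, with degree $r-1$ on cut columns and degree $r$ on the others. Then $\Psi:=h^{-r}(w-s)$ is a packet with amplitude $\omega$. Set
$$W:=I_hs,\qquad\eta:=s-W,\qquad\text{so that}\qquad Y=h^r\Psi+\eta.$$

*The term $\eta$.* For $i<r$ we have $\partial_x^i\partial_v^js=\partial_x^i\partial_v^jw+O(h)$. On cut columns $\partial_x^rs=0$, and on the others $\eta=s-I^vs$. Hence, on each element $K$,
$$|D^k\eta|\le C\zeta_Kh^{r+1-k}\quad(k\le2),\qquad\zeta_K:=\max_K\sum_{i<r}|\partial_x^i\partial_v^{r+1-i}w|+C_\rho h.$$
By (5.1), $(\sum_Kh^2\zeta_K^2)^{1/2}\le C\rho^2\kappa$ for small $h$. With (2.6), this gives
$$|d_h(e,\eta)|\le C\rho^2X|e|_d+C_\rho\Lambda h^{2r+1}.$$
The other terms involving $\eta$ are $O(\Lambda h^{r+1}E)$, by (2.1) and (2.5).

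*The packet.* We have $\lambda\lesssim\Lambda h$ and $|c_h(\Psi,e)|\lesssim\Lambda hE$. Lemma 3.2 now proves (5.4) and, with (2.1), reduces (5.3) to
$$\Big|\sum_I\mathcal B_I(e_x)\Big|\le C\rho^2\kappa\Lambda^{1/2}(|e|_d+X)+C_\rho\Lambda hE.\tag{5.5}$$

Set $\vartheta=M_{12}/M_{11}$ on cut columns when $\mu\ge1$, and $\vartheta=0$ in all other cases. Then $\vartheta(1+\mu)\le2\Lambda$. By Lemma 3.1,
$$|b_I(e)|\lesssim(1+\mu)h\int_I|e_x|.$$
Integrating by parts in $v$, we deduce that $\sum_I\vartheta|\mathcal B_I(e_v)|\lesssim\Lambda hE$. We may therefore replace $e_x$ in (5.5) by $q:=e_x+\vartheta e_v$.

On a cut square $S$, let $q_S(x)$ be the inner trace of $q$ on the lower side, and put $o_S:=\sup_S|q-q_S|$. Then $o_S$ is at most $h\sup_S|q_v|$ plus the largest jump of $q$ across the diagonal. We claim that
$$(1+\mu)h\Big(\sum_So_S^2\Big)^{1/2}\le C\Lambda^{1/2}|e|_d+C_\rho\Lambda h^{r+1}.\tag{5.6}$$

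- If $\mu\ge1$, then $M_{11}q=(M\nabla e)_1$. Since $|(M\xi)_1|\le M_{11}^{1/2}|\sqrt M\xi|$, inverse estimates give $(\sum o_S^2)^{1/2}\le CM_{11}^{-1/2}|e|_d+C_\rho(1+\vartheta)h^r$.
- If $\mu<1$, then $q=e_x$. By continuity of $e$, the jumps of $e_x$ and $e_v$ across a diagonal have equal modulus. Hence $o_S\le Ch^{-1}\|e_v\|_S+C_\rho h^{r+1}$.

In both cases (5.6) follows. By (3.2), (5.1) and (5.6), replacing $q$ by $q_S$ on every cut square changes the sum by at most
$$C\rho^2\kappa\Lambda^{1/2}|e|_d+C_\rho\Lambda h^{r+1}.$$

After this replacement, the contribution of $U$ is a polynomial of degree $r-1$ in $x$ on every column, and $b_I$ annihilates it. By (3.2), what remains is
$$\sum_Ih^{r+1}\tau_I\int_{-1}^1\big(v\omega(\omega_x+\vartheta\omega_v)\big)(x_I,v)\,dv+O(\Lambda h^{r+1}).$$
Split this into two Riemann sums over alternate columns. We have $\int_\Omega v\omega\omega_x=0$, and $|\int_\Omega v\omega\omega_v|\le C\rho^2\kappa^2$ by (5.1). The expression is therefore bounded by $C\rho^2\kappa^2\Lambda h^r+C_\rho\Lambda h^{r+1}$, which proves (5.5). ∎

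**Proposition 5.3 (The obstruction).** *For $\rho$ small enough there is $c_\rho>0$ such that, whenever $E\le c_\rho h^{r-1}$, the function $\theta=W-U$ satisfies*
$$A_h(e,\theta)\ge cX^2\qquad\text{and}\qquad A_h(\theta,e)\ge cX^2.$$

*Proof.* For $c_\rho$ small, Lemma 5.1 gives $|e|_d\ge cX$. By (2.1) and (2.4),
$$A_h(e,e)\ge\tfrac\epsilon2|e|_d^2-C_\rho\Lambda h^2E^2.$$
Since $\theta=e-Y$, Lemma 5.2 bounds both quantities from below by
$$\big(\tfrac\epsilon2-C\rho^2\big)|e|_d^2-C_\rho\Lambda\big(h^{r+1}E+h^2E^2\big).$$
Choose first $\rho$ and then $c_\rho$ small. ∎

**Theorem 5.4 (Lower bound on triangles).** *Let $0\ne\hat u\in C_c^\infty(\Omega)$ and $u(x,v)=\hat u(x/\rho^3,v/\rho)$, with $\rho$ fixed and small enough. There is $h_0>0$ such that, for $h\le h_0$, every $M$ and every feasible pair on $\mathcal T_h$,*
$$\|u-U\|_1+\|f-F\|_1+h^{-1}\|u-U\|^{1/2}\|f-F\|^{1/2}\gtrsim h^{r-1}.$$
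*In particular, any finite element solution satisfies $\|u-U\|_1\gtrsim h^{r-1}$ and $\|u-U\|\gtrsim h^r$.*

*Proof.* Take $w=u$, and let $E$ be the left-hand side plus $h^r$. If $E\le c_\rho h^{r-1}$, then Proposition 5.3, (2.2) and (5.4) give
$$\Lambda h^{2r}\lesssim A_h(e,\theta)=\langle f-F,e-Y\rangle_{\mathcal H}\lesssim\Lambda\big(h^2E^2+h^{r+1}E\big).$$
So $E\gtrsim h^{r-1}$ in either case, and the term $h^r$ can be absorbed. The $L^2$ bound follows from (2.3). ∎

**Remark 5.5 (Sharpness and the $\mathcal H$ norm).** The order $r-1$ is attained on $\mathcal T_h$ by $M=0$, since the first case in the proof of Lemma 4.3 does not use the tensor structure.

In the $\mathcal H$ norm, the interpolation error is $O(h^{r+1}+|M|^{1/2}h^r)$. On rectangles, $m=h^{2/3}$ achieves this rate by Theorem 4.4. On $\mathcal T_h$, Theorem 5.4 shows that no family with $M(h)\to0$ does.

## 6. Optimal control

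### 6.1. Stationary control

For $\alpha>0$ and a target $\mathcal D$, the problem in [11] is to minimise
$$\tfrac12\|u-\mathcal D\|_{\mathcal H}^2+\tfrac\alpha2\|f\|_{\mathcal H}^2$$
subject to the state equation. A *smooth optimal pair* is a smooth solution $(u,z)$ of the optimality system of [11]. That is, $u$ is a smooth state, $z=\alpha\mathcal Ku$ vanishes with its gradient on $\Gamma_0^+$, and
$$\langle\mathcal K^*z,\psi\rangle_{\mathcal H}+c_h(z,\psi)+c_h(\psi,z)=\langle\mathcal D-u,\psi\rangle_{\mathcal H}\tag{6.1}$$
for all $\psi\in H^1(\Omega)$ vanishing on $\Gamma_0^+$. Here $\mathcal K^*z=-vz_x-\epsilon z_{vv}$. For $\psi\in\mathbb V_0^+$, the left-hand side equals $A_h(\psi,z)$.

Every $u\in C_c^\infty(\Omega)$ gives a smooth optimal pair for every $M$. Indeed, (6.1) defines a target by Riesz representation in the $\mathcal H$-completion of $H^1(\Omega)$, and $\|\mathcal D-u-\mathcal K^*z\|_{\mathcal H}\lesssim|M|$.

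The discrete system seeks $(U,Z)\in\mathbb V_0^-\times\mathbb V_0^+$ such that
$$(U,Z/\alpha)\text{ is feasible},\qquad A_h(\Psi,Z)=\langle\mathcal D-U,\Psi\rangle_{\mathcal H}\quad\forall\,\Psi\in\mathbb V_0^+.\tag{6.2}$$
We use the exact transpose of $A_h$. Apart from the conventions of Remark 2.1, it differs from the adjoint form printed in [11] only by integrals over $\Gamma^\pm$.

**Theorem 6.1 (Sharp orders for the optimality system).** *Let $(u,z)$ be a smooth optimal pair, let $(U,Z)$ solve (6.2), and let $h$ be small enough. Write $\mathrm{err}:=\|u-U\|_1+\|z-Z\|_1$.*

1. *On $\mathcal Q_h$, if $\partial_x^{r+1}u\not\equiv0$ and $M$ is admissible, then $\mathrm{err}\gtrsim\Theta h^{r-1}\gtrsim h^{r-1/3}$.*
2. *On any rectangular mesh of §2, if $M=M_m$ and both $u$ and $z$ satisfy (4.6), then*
$$\mathrm{err}\lesssim\Theta h^{r-1}\big(\|u\|_{C^{r+3}}+\|z\|_{C^{r+3}}\big).$$
*In particular, $m=h^{2/3}$ gives order $r-1/3$.*
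3. *On $\mathcal T_h$, if $u$ is as in Theorem 5.4 with $\rho$ small enough, then $\mathrm{err}\gtrsim h^{r-1}$ for every $M$.*

*The constants in 1 and 3, and the threshold for $h$, depend on $u$ but not on $M$.*

*Proof.* Assertion 1 is Theorem 4.1 with $F=Z/\alpha$.

For the others, let $e=u-U$ and $e_*=z-Z$. Decompose $e=Y+\theta$ and $e_*=Y_*+\theta_*$, with $\theta\in\mathbb V_0^-$ and $\theta_*\in\mathbb V_0^+$. Consistency gives
$$
\begin{aligned}
\alpha A_h(e,\theta)+A_h(\theta_*,e_*)&=\langle e_*,\theta\rangle_{\mathcal H}-\langle e,\theta_*\rangle_{\mathcal H}\\
&=\langle Y_*,\theta\rangle_{\mathcal H}-\langle Y,\theta_*\rangle_{\mathcal H}\\
&=\langle e,Y_*\rangle_{\mathcal H}-\langle e_*,Y\rangle_{\mathcal H}.
\end{aligned}\tag{6.3}
$$

For assertion 2, take $Y$ and $Y_*$ to be the errors provided by Lemma 4.3. The second line of (6.3) and (4.4) give
$$N(\theta)+N(\theta_*)\lesssim\delta\big(\|u\|_{C^{r+3}}+\|z\|_{C^{r+3}}\big).$$
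We conclude by (4.4)–(4.5).

For assertion 3, note that
$$z(x,v)=\alpha\rho^{-2}(\mathcal K\hat u)(x/\rho^3,v/\rho).$$
Moreover $\mathcal K\hat u\ne0$, because $\langle\mathcal K\hat u,\hat u\rangle>0$. For small $\rho$, §5 therefore applies both to $u$ and to $\rho^2z/\alpha$. Take $Y$ and $Y_*$ from Lemma 5.2, and let $E=\mathrm{err}+h^r$. If $E/h^{r-1}$ is below a fixed small constant, then Proposition 5.3, (5.4) and the last line of (6.3) give
$$\Lambda h^{2r}\lesssim\Lambda h^{r+1}E.$$
Hence $E\gtrsim h^{r-1}$ in either case. ∎

The next result uses only the state equation. It therefore applies whatever the target, cost functional, control constraints or adjoint discretisation.

**Corollary 6.2 (Distance to the feasible set).** *Let $(U,F)$ be feasible with $F\in\mathbb V$. Then*
$$\|u-U\|+\|f-F\|\gtrsim\begin{cases}h^{r+2/3}&\text{under the hypotheses of Theorem 4.1},\\ h^r&\text{under the hypotheses of Theorem 5.4}.\end{cases}$$

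*Proof.* Apply the second estimate in (2.3) to $u-U$ and to $f-F$. ∎

### 6.2. Space-time control

**Corollary 6.3 (The time-dependent barrier).** *Let $\chi\in C_c^\infty(0,T)$ satisfy $\int_0^T\chi^2=1$. Consider the solution $\chi u$ of the time-dependent Kolmogorov equation with control $\chi'u+\chi\mathcal Ku$. Suppose that $U\in H^1(0,T;\mathbb V_0^-)$ and $F\in L^2(0,T;\mathbb V)$ satisfy*
$$\langle U_t,\Phi\rangle_{\mathcal H}+A_h(U,\Phi)=\langle F,\Phi\rangle_{\mathcal H}\qquad\forall\,\Phi\in\mathbb V_0^-.$$
*Then the sum of the state and control errors in $L^2((0,T)\times\Omega)$ obeys the bounds of Corollary 6.2, under the same hypotheses on $u$, $M$ and the mesh.*

*Proof.* Multiplying by $\chi$ and integrating in time shows that
$$\Big(\int_0^T\chi U\,dt,\ \int_0^T(\chi F+\chi'U)\,dt\Big)$$
is feasible. The same averages of the exact solution and control are $(u,\mathcal Ku)$. Apply Corollary 6.2 and the Cauchy–Schwarz inequality. ∎

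## 7. Concluding remarks

We have shown that letting $M$ vanish with $h$ does not restore the optimal $H^1$ order of the method in [11]. On rectangles, the entry $M_{12}$ damps a spurious mode, but hypocoercivity ties it to $M_{11}$, which excites the same mode. The best balance is $m=h^{2/3}$, with order exactly $r-1/3$. On uniform triangulations with even degree, the order $r-1$ obtained in [11] cannot be improved by any matrix.

Some cases remain open. For odd $r$, our proof of the full loss uses meshes containing squares as well as triangles. On rectangles, we have only located the best $L^2$ order between $r+1/3$ and $r+2/3$. Finally, the barriers concern spatially constant matrices and the fluxes of [11]. They do not cover elementwise matrices or the optional upwind terms of [8].
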